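\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Best approximation with three halfspaces]{Best approximation problems:
An optimal rate with three halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C25, 90C20, 90C60, 47J25}
\keywords{best approximation, Haugazeau's algorithm, quadratic programming,
aggregation of constraints, oracle complexity}

\begin{abstract}
The Best Approximation Problem (BAP) asks for the projection of a point onto
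an intersection of closed convex sets. Haugazeau's algorithm solves it through
quadratic programs with two halfspaces, and typically converges sublinearly.
We show that one more halfspace, with a parameter-free rule for aggregating
constraints, brings the error after $k$ iterations down to
$O(e^{-c\sqrt{k}})$. This holds in any Hilbert space under linear regularity,
strict complementarity and mild second order conditions. For linearly regular
semialgebraic sets, it holds for almost every starting point. The constant $c$
depends only on regularity constants. We also prove a matching lower bound:
under the same assumptions, no deterministic algorithm using subgradient
halfspaces has a better dimension-free exponent, whatever its memory.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $K_1,\dots,K_r$ be closed convex subsets of a real Hilbert space $X$ with
a common point, and let $x_0\in X$. The \emph{Best Approximation Problem}
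(BAP) is
\begin{equation}\label{eq:BAP}
\mbox{(BAP):}\qquad \min\ \|x-x_0\|\quad\mbox{s.t.}\quad
x\in K:=\bigcap_{l=1}^rK_l .
\end{equation}
We write $x^*$ for its solution.

Outer approximation methods for the BAP need only a procedure that separates
a point from $K$, such as a projection onto one of the sets $K_l$ or the
linearization of a violated constraint. They project $x_0$ onto an
intersection of separating halfspaces by quadratic programming (QP), separate
the result from $K$, and repeat. See \cite{Hau68,Com00,BC01}. The cost of an
iteration depends on how many halfspaces are kept. This paper is about how
many are needed for fast convergence.

\subsection{Haugazeau's algorithm and aggregation}

Haugazeau's algorithm \cite{Hau68} summarizes the past in one halfspace, so
its QPs have two constraints. Under linear regularity its objective values
converge at the rate $O(1/k)$, and this rate occurs in simple examples
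\cite{Pan15a}.

Pang \cite{Pan13} proposed keeping all active halfspaces and updating the QP
by the method of Goldfarb and Idnani \cite{GI83}. On two discs in the plane,
his algorithm reaches machine precision in 11 iterations, while Haugazeau's
still has an error of about $10^{-3}$ after 90,000. In high dimension the
active set can become large, and \cite[Remark 3.8]{Pan13} suggests aggregating
constraints with their multipliers, a device also used in bundle methods
\cite{Kiw83}. That paper leaves open which constraints to aggregate and how
much speed survives. A Haugazeau-type method with a third halfspace was shown
to converge in \cite{BJR16}, but we know of no improved rate for it.

\subsection{Fast convergence in related settings}

Outer approximation methods are dual to conditional gradient methods. These
converge linearly when the solution is interior \cite{GM86}, but are slow in
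general \cite{CC68}. The usual way to restore a linear rate is to store a
decomposition of the iterate \cite{LJ15,BCFW24}, whose size grows with the
problem. Dykstra's algorithm \cite{BD86} converges linearly in $\mathbb R^n$
for $C^2$-cone reducible sets under relative interior conditions \cite{WP24}.
It stores one vector per set, and needs exact projections.

The closest result with bounded memory that we know is due to Davis and Jiang
\cite{DJ25}, for the different problem of unconstrained nonsmooth
minimization. Near a minimizer of a generic semialgebraic function, their
randomized method reaches accuracy $\eps$ with $O(\log^3(1/\eps))$
subgradients. Like them, we split the space into directions along which the
problem is smooth and directions along which it is sharp, an idea going back
at least to \cite{LOS00}.

\subsection{Contributions of this paper}

We aggregate halfspaces by age. Algorithm \ref{alg:three} stores one halfspace
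for the distant past and one for the recent past, and merges the two when a
simple test holds. Its QPs have three constraints and it has no parameters.
Our main results are as follows.
\begin{enumerate}
\item Under Assumption \ref{ass}, the algorithm reaches accuracy $\eps$ in
$O(\log^2(1/\eps))$ iterations (Theorem \ref{thm:main}). The bound depends on
the problem only through $\|x^*-x_0\|$ and the constants in the assumption.
\item The assumption holds for linearly regular intersections of polyhedra,
smooth sets, second order cones and semidefinite cones under strict
complementarity (Proposition \ref{prop:cone}). For arbitrary linearly regular
semialgebraic sets it holds for almost every $x_0$
(Theorem \ref{thm:generic}).
\item Under the same assumption, every deterministic algorithm that accesses
$K=\{F\le0\}$ through values and subgradients of $F$ needs
$\Omega(\log^2(1/\eps))$ evaluations in the worst case
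(Theorem \ref{thm:lower}).
\end{enumerate}
The dimension-free complexity of this class of problems is therefore
$\Theta(\log^2(1/\eps))$, and three halfspaces attain it.

Two further results complete the picture. Haugazeau's algorithm is sublinear
under very general conditions, so the third halfspace is needed
(Proposition \ref{prop:two}). For $r$ smooth sets, storing one halfspace per
set gives a linear rate without strict complementarity
(Theorem \ref{thm:perset}).

\subsection{Notation}

For a closed convex set $C$, we write $P_C$ for the projection, $d(\cdot,C)$
for the distance, $\partial C$ for the boundary and $N_C(x)$ for the normal
cone. We assume $x_0\notin K$, and put
\[
R:=\|x^*-x_0\|,\qquad B:=\{x:\|x-x_0\|\le R\},
\]
\[
W(p):=\{z:\ip{p-x_0}{z-p}\ge0\}.
\]
The whole space counts as a halfspace with normal $0$. We write $a\lesssim b$
if $a\le Cb$ for a constant $C$ whose dependence is specified in context.

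\section{Preliminaries: Aggregation of halfspaces}

We assume that for each $x\notin K$ we can find a halfspace
\[
H(x)=\{z:\ip{n(x)}{z-x}\ge\nu(x)\}\supset K,\qquad\|n(x)\|=1,\quad\nu(x)>0 .
\]
Thus $\nu(x)=d(x,H(x))$. There are two standard choices. The \emph{farthest
set rule} takes $l$ maximizing $d(x,K_l)$ and
\[
H(x)=\{z:\ip{x-P_{K_l}(x)}{z-P_{K_l}(x)}\le0\}.
\]
If $K=\{F\le 0\}$ for a continuous convex function $F$, the \emph{subgradient
rule} takes a subgradient $F'(x)$ and $H(x)=\{z:F(x)+\ip{F'(x)}{z-x}\le0\}$.

Let $x'$ be the projection of $x_0$ onto a nonempty polyhedron
$\{z:\ip{c_i}{z}\ge b_i\mbox{ for all }i\}$, and write
$x'-x_0=\sum_iu_ic_i$ with KKT multipliers $u_i\ge0$. For a set $I$ of
indices, let $a_I=\sum_{i\in I}u_ic_i$. Complementary slackness gives
\begin{equation}\label{eq:agg}
\ip{a_I}{z-x'}=\sum_{i\in I}u_i\big(\ip{c_i}{z}-b_i\big)
\quad\mbox{for all }z\in X.
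\end{equation}
We call $\{z:\ip{a_I}{z-x'}\ge0\}$ the \emph{aggregate} of the halfspaces
indexed by $I$. It contains their intersection by \eqref{eq:agg}. Substituting
it for them preserves the KKT conditions at $x'$, and hence the projection.
The aggregate of all the halfspaces is $W(x')$.

The following estimates are known; see \cite[Theorem 4.8]{Pan15a}.

\begin{prop}\label{prop:basic}
(Basic estimates) Suppose that $K\subset W(x_k)$ and
$x_{k+1}\in W(x_k)\cap H(x_k)$ for each $k$, and let
$\delta_k:=R^2-\|x_k-x_0\|^2$. Then
\begin{equation}\label{eq:basic}
\|x_k-x^*\|^2\le\delta_k,\qquad
\delta_k-\delta_{k+1}\ge\|x_{k+1}-x_k\|^2\ge\nu(x_k)^2 .
\end{equation}
If also $d(x,K)\le\kappa\nu(x)$ on $B\setminus K$, then
\begin{equation}\label{eq:basic2}
\delta_k\le2\kappa R\,\nu(x_k),\qquad\delta_k\le4\kappa^2R^2/k .
\end{equation}
\end{prop}

\begin{proof}
Every $z\in W(x_k)$ satisfies $\|z-x_0\|^2\ge\|x_k-x_0\|^2+\|z-x_k\|^2$.
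Taking $z=x^*$ and $z=x_{k+1}$ gives \eqref{eq:basic}. In particular
$x_k\in B$. Next,
$\delta_k\le2R(R-\|x_k-x_0\|)\le2R\,d(x_k,K)\le 2\kappa R\,\nu(x_k)$. Hence
$\delta_{k+1}\le\delta_k-\delta_k^2/(4\kappa^2R^2)$, and $1/\delta_k$
increases by at least $1/(4\kappa^2R^2)$ at each step.
\end{proof}

\section{A three-halfspace algorithm for the BAP}

The gap $\delta_k$ can be written as
\begin{equation}\label{eq:split}
\delta_k=\|x_k-x^*\|^2+2\ip{x_k-x_0}{x^*-x_k}.
\end{equation}
The last term measures how far the boundary of $W(x_k)$ passes from $x^*$. It
is inherited from early, inaccurate halfspaces, and Haugazeau's algorithm can
only dilute it slowly. We collect the recent halfspaces in a separate
aggregate $V$, so that the QP can move weight from the old ones to the recent
ones.

\begin{algorithm}\label{alg:three}
(Three-halfspace algorithm) This algorithm solves the BAP \eqref{eq:BAP}.

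\noindent\texttt{01} Set $x_1=P_{H(x_0)}(x_0)$, $p=x_1$, $V=X$ and $k=1$.

\noindent\texttt{02} While $x_k\notin K$

\noindent\texttt{03} \quad Find $H(x_k)$.

\noindent\texttt{04} \quad Set $p\leftarrow x_k$ and $V\leftarrow X$ if
\begin{equation}\label{eq:test}
\nu(x_k)\le\max\left\{\frac{\nu(p)}2,\
\frac{\|x_k-x_0\|^2-\|p-x_0\|^2}{\sqrt{\|p-x_0\|\,\nu(p)}}\right\}.
\end{equation}

\noindent\texttt{05} \quad Let $x_{k+1}$ be the projection of $x_0$ onto
$W(p)\cap V\cap H(x_k)$.

\noindent\texttt{06} \quad Replace $V$ by the aggregate of $V$ and $H(x_k)$,
and set $k\leftarrow k+1$.

\noindent\texttt{07} end While.
\end{algorithm}

By induction, $K\subset W(p)\cap V$ and $x_k$ is the projection of $x_0$ onto
$W(p)\cap V$, so $W(p)\cap V\subset W(x_k)$. Line 4 merges the two stored
halfspaces into $W(x_k)$. Proposition \ref{prop:basic} therefore applies. If
the algorithm stops, it stops at $x^*$.

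Let $N$ be the closed linear span of $N_K(x^*)$, and let $T:=N^\perp$.

\begin{assumption}\label{ass}
(Regularity) There are $\kappa,\rho,L>0$ and $\alpha\in(0,1]$ such that:
\begin{enumerate}
\item[(A1)] $d(x,K)\le\kappa\nu(x)$ for all $x\in B\setminus K$.
\item[(A2)] $x_0-x^*+w\in N_K(x^*)$ for all $w\in N$ with $\|w\|\le\rho$.
\item[(A3)] $d(x^*+\tau,K)\le L\|\tau\|^2$ for all $\tau\in T$.
\item[(A4)] $d(x^*,\partial H(x))\le
L\big(\|x-x^*\|^2+\|P_N(x-x^*)\|^{1+\alpha}\big)$ for all
$x\in B\setminus K$.
\end{enumerate}
\end{assumption}

For the farthest set rule, (A1) is linear regularity. Condition (A2) is strict
complementarity, (A3) bounds the curvature of $K$ along $T$, and (A4) says
that halfspaces generated near $x^*$ are nearly tight at $x^*$. It suffices to
check (A3) for small $\tau$ and (A4) for $x$ near $x^*$, since their left
sides are at most $\|\tau\|$ and $\|x-x^*\|$. Both $N$ and $T$ may be infinite
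dimensional.

\begin{thm}\label{thm:main}
(Rate of Algorithm \ref{alg:three}) Under Assumption \ref{ass}, there is a
$c>0$ depending only on $R,\kappa,\rho,L,\alpha$ such that all iterates of
Algorithm \ref{alg:three} satisfy
\[
\|x_k-x^*\|^2\le\delta_k\le R^2e^{1-c\sqrt k}.
\]
\end{thm}

The algorithm commutes with translations and dilations. For the rest of this
section we take $x_0=0$ and $R=1$, suppose that Assumption \ref{ass} holds,
and let constants depend only on $\kappa,\rho,L,\alpha$.

\begin{lem}\label{lem:geom}
(Estimates near $x^*$) There is a $C_1$ such that for all
$p,x\in B\setminus K$:
\begin{enumerate}
\item[(a)] $\|x-x^*\|^2\le C_1\nu(x)$ and $\|P_N(x-x^*)\|\le C_1\nu(x)$.
\item[(b)] If $\ip a{z-p}\ge0$ for all $z\in K$, then
$\|P_Ta\|\le C_1\|a\|\sqrt{\nu(p)}$.
\item[(c)] If $\|x-x^*\|^2\le2\kappa\nu(p)$, then
$\ip{n(x)}{p-x}-\nu(x)\le C_1\big(\nu(p)+\nu(x)^{1+\alpha}\big)$.
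\end{enumerate}
\end{lem}

\begin{proof}
Since $\|x\|\le\|x^*\|$, we have $\ip{-x^*}{x-x^*}\ge\frac12\|x-x^*\|^2$. For
$w$ as in (A2), we have $\ip{-x^*+w}{x-x^*}\le(1+\rho)d(x,K)$. Maximizing over
$w$ gives
\[
\tfrac12\|x-x^*\|^2+\rho\|P_N(x-x^*)\|\le(1+\rho)\kappa\nu(x),
\]
which proves (a).

Now let $n$ be a unit vector with $\ip n{z-x^*}\ge-\omega$ for all $z\in K$,
where $\omega\ge0$. By (A3), $\ip n\tau+L\|\tau\|^2\ge-\omega$ for all
$\tau\in T$. The choice $\tau=-P_Tn/(2L)$ gives
\begin{equation}\label{eq:tilt}
\|P_Tn\|^2\le4L\omega .
\end{equation}
Splitting $p-x^*$ along $T$ and $N$ and using (a), we obtain
\begin{equation}\label{eq:tilt2}
|\ip n{p-x^*}|\lesssim\sqrt{\omega\,\nu(p)}+\nu(p).
\end{equation}

For (b), assume $a\ne0$, and take $n=a/\|a\|$ and $\omega=\ip n{x^*-p}$. Then
\eqref{eq:tilt2} gives $\omega\lesssim\nu(p)$, and (b) follows from
\eqref{eq:tilt}.

For (c), take $n=n(x)$ and $\omega=d(x^*,\partial H(x))=\ip n{x^*-x}-\nu(x)$.
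By (A4) and (a), $\omega\lesssim\nu(p)+\nu(x)^{1+\alpha}$. The quantity to be
bounded is $\omega+\ip n{p-x^*}$, which is $\lesssim\omega+\nu(p)$ by
\eqref{eq:tilt2}.
\end{proof}

A \emph{phase} is a string $z_0,z_1,\dots,z_J$ of consecutive iterates outside
$K$, with $J\ge1$, such that $p$ is set to $z_0$ in line 1 or line 4, and the
test \eqref{eq:test} fails at $z_1,\dots,z_{J-1}$. The phase is
\emph{complete} if the test holds at $z_J$. Within a phase we write
\[
p=z_0,\quad\eps=\nu(p),\quad\nu_j=\nu(z_j),\quad y_j=z_j-p,\quad
\Delta_j=\|z_j\|^2-\|p\|^2 .
\]
Since $\|x_1\|=\nu(x_0)\ge1/\kappa$, we have $1/\kappa\le\|p\|\le1$.
Proposition \ref{prop:basic} gives
\begin{equation}\label{eq:phase}
\Delta_{j+1}\ge\Delta_j+\nu_j^2,\qquad\Delta_j\le1,\qquad
\|z_j-x^*\|^2\le1-\|p\|^2\le2\kappa\eps .
\end{equation}

The next lemma is the main step. It shows that $\nu_j+\eps$ is at least a
constant multiple of $\sqrt{\Delta_j}$ until $\Delta_j$ reaches the order of
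$\eps$. This forces $\Delta_j$ to grow geometrically.

\begin{lem}\label{lem:key}
(Growth within a phase) There is a constant $\theta>0$ such that in every
phase, if $0\le j\le J$ and $\Delta_j\le\theta\eps$, then
\begin{equation}\label{eq:key}
\ip p{y_j}=0\quad\mbox{and}\quad
\sqrt{\Delta_j}=\|y_j\|\le2C_1(\nu_j+\eps).
\end{equation}
\end{lem}

\begin{proof}
The halfspace $V$ used in line 5 at the iterate $z_j$ is
$\{z:\ip{a_j}{z-z_j}\ge0\}$, where $a_0=0$ and
\[
z_{j+1}=u_{j+1}p+a_{j+1},\qquad a_{j+1}=t_ja_j+s_jn(z_j)
\]
for KKT multipliers $u_{j+1},t_j,s_j\ge0$. We use induction, the case $j=0$
being trivial. Suppose that $j<J$, that $\Delta_{j+1}\le\theta\eps$, and that
\eqref{eq:key} holds for the indices $0,\dots,j$. The value of $\theta$ is
fixed in Step 3.

\emph{Step 1: Bounds on the multipliers.} Let $i\le j$. By \eqref{eq:agg},
for all $z$,
\[
\ip{z_{i+1}}{z-z_{i+1}}=u_{i+1}\ip p{z-p}+t_i\ip{a_i}{z-z_i}
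+s_i\big(\ip{n(z_i)}{z-z_i}-\nu_i\big).
\]
First put $z=z_i$. Since $\ip p{y_i}=0$ and $z_{i+1}\in W(z_i)$,
\[
s_i\nu_i=\ip{z_{i+1}}{z_{i+1}-z_i}\le\|z_{i+1}\|^2-\|z_i\|^2\le\Delta_{i+1}.
\]
Next put $z=p$. The vector $a_i-y_i$ is a multiple of $p$, so
$\ip{a_i}{y_i}=\Delta_i$. Using $z_{i+1}\in W(p)$, and Lemma
\ref{lem:geom}(c), which applies by \eqref{eq:phase}, we get
\begin{align*}
t_i\Delta_i&=\ip{z_{i+1}}{z_{i+1}-p}+s_i\big(\ip{n(z_i)}{p-z_i}-\nu_i\big)\\
&\le\Delta_{i+1}\big(1+C_1\eps/\nu_i+C_1\nu_i^\alpha\big).
\end{align*}
Let $M_0=0$ and $M_i=\|a_i\|/\Delta_i$ for $i\ge1$. Since
$\|a_{i+1}\|\le t_i\Delta_iM_i+s_i$,
\begin{equation}\label{eq:M}
M_{i+1}\le\big(1+C_1\eps/\nu_i+C_1\nu_i^\alpha\big)M_i+1/\nu_i .
\end{equation}

\emph{Step 2: A bound on $a_{j+1}$.} For $i\le j$ we have $\nu_i>\eps/2$,
because either $i=0$ or the test fails at $z_i$. So \eqref{eq:key} gives
$\sqrt{\Delta_i}\le6C_1\nu_i$. By \eqref{eq:phase},
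$\Delta_{i+1}\ge q^2\Delta_i$, where $q^2:=1+1/(36C_1^2)$. Since
$\Delta_1\ge\eps^2$ and $\Delta_{j+1}\le1$, it follows that
\[
\nu_i\ge\frac{q^{i-1}\eps}{6C_1}\quad(1\le i\le j),\qquad
\nu_i\le\sqrt{\Delta_{i+1}}\le q^{-(j-i)}\quad(0\le i\le j).
\]
As $\nu_0=\eps$, both $\sum_{i\le j}\eps/\nu_i$ and
$\sum_{i\le j}\nu_i^\alpha$ are bounded in terms of $C_1$ and $\alpha$.
Iterating \eqref{eq:M} now gives
\begin{equation}\label{eq:a}
\|a_{j+1}\|\le C_2\Delta_{j+1}/\eps ,
\end{equation}
where $C_2$ depends only on $C_1$ and $\alpha$, and not on $\theta$ or $j$.

\emph{Step 3: The displacement has a large component in $N$.} Fix $\theta$ so
that $C_2\theta<1/\kappa$ and $4C_1C_2\sqrt\theta\le1$. Write $a,u,y$ for
$a_{j+1},u_{j+1},y_{j+1}$. By \eqref{eq:a},
$\|a\|<1/\kappa\le\|z_{j+1}\|$, so $u>0$. Hence the constraint $W(p)$ is
active, which means that $\ip py=0$ and $\Delta_{j+1}=\|y\|^2$.

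The decomposition $a=y+(1-u)p$ is orthogonal, so $|1-u|\,\|p\|\le\|a\|$. For
$z\in K$ we have $\ip p{z-p}\ge0$ and $\ip a{z-p}\ge\ip ay\ge0$. Thus Lemma
\ref{lem:geom}(b) applies to both $a$ and $p$, and
\[
\|P_Ty\|\le2C_1\sqrt\eps\,\|a\|\le2C_1C_2\frac{\|y\|^2}{\sqrt\eps}
\le2C_1C_2\sqrt\theta\,\|y\|\le\tfrac12\|y\|.
\]
Lemma \ref{lem:geom}(a), applied to $z_{j+1}$ and $p$, now gives
$\|y\|\le2\|P_Ny\|\le2C_1(\nu_{j+1}+\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider a phase and an index $1\le j<J$. If $\Delta_j\le\theta\eps$, then
$\nu_j^2\ge\Delta_j/(36C_1^2)$ by Lemma \ref{lem:key} and $\nu_j>\eps/2$.
Otherwise, the failure of \eqref{eq:test} gives
$\nu_j^2>\Delta_j^2/\eps>\theta\Delta_j$. In both cases
$\Delta_{j+1}/\Delta_j$ is at least a constant greater than $1$. Since
$\Delta_1\ge\eps^2$,
\begin{equation}\label{eq:length}
J\lesssim1+\log(\Delta_J/\eps^2).
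\end{equation}

Let $\theta'=\min\{\theta,1/(36\kappa C_1^2)\}$. Call a complete phase
\emph{major} if $\Delta_J\ge\theta'\eps$, and \emph{minor} otherwise. By
\eqref{eq:phase}, a major phase multiplies the gap $1-\|p\|^2$ by at most
$1-\theta'/(2\kappa)$.

We claim that a minor phase has $\nu_J\le\eps/2$. If not, then $\nu_J$ is at
most the second term in \eqref{eq:test}, and Lemma \ref{lem:key} gives
\[
\Delta_J\le36C_1^2\nu_J^2\le36C_1^2\kappa\Delta_J^2/\eps .
\]
This implies $\Delta_J\ge\theta'\eps$, a contradiction. Lemma \ref{lem:key}
then gives $\Delta_J\le9C_1^2\eps^2$, so $J\lesssim1$ by \eqref{eq:length}.
Thus a minor phase has bounded length and at least halves $\nu(p)$.

Now fix $k$ with $\delta_k>0$, and let $\ell=1+\log(1/\delta_k)$. The steps
from $x_1$ to $x_k$ split into complete phases and at most one final phase
that is not complete. In each of them, $\delta_k/(2\kappa)\le\eps\le1$. There
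are $O(\ell)$ major phases. Each of these, and the final phase, has length
$O(\ell)$ by \eqref{eq:length}. Each of the $O(\ell)$ maximal runs of minor
phases has $O(\ell)$ phases of bounded length. Hence $k\lesssim\ell^2$, which
is the stated bound.
\end{proof}

\section{Sets satisfying the regularity assumption}

In this section we use the farthest set rule. We suppose that the sets are
\emph{boundedly linearly regular}: on each bounded set,
$d(\cdot,K)\le\kappa\max_ld(\cdot,K_l)$ for some $\kappa$. This gives (A1). In
$\mathbb R^n$, it holds whenever the polyhedral sets and the relative
interiors of the other sets have a common point \cite{BBL99}.

A closed convex set $C$ is \emph{$C^2$-cone reducible} at $z\in C$ if it
coincides near $z$ with $G^{-1}(Q)$, where $Q$ is a closed convex cone in a
Hilbert space, $G$ is a $C^2$ map, $G(z)=0$, and $G'(z)$ is onto. Closed
affine subspaces, polyhedra, sets with $C^2$ boundary, second order cones and
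positive semidefinite cones have this property at each of their points
\cite{BS00}.

\begin{prop}\label{prop:cone}
(Cone reducible sets) If the sets $K_l$ are boundedly linearly regular and
$C^2$-cone reducible at $x^*$, then (A1), (A3) and (A4) hold. So Theorem
\ref{thm:main} applies whenever (A2) holds.
\end{prop}

\begin{proof}
Fix $l$, and let $G$ and $Q$ describe $K_l$ near $x^*$. Since $G'(x^*)$ is
onto, near $x^*$ we have $d(x,K_l)=O(d(G(x),Q))$, and
$N_{K_l}(w)=G'(w)^*N_Q(G(w))$ for $w\in K_l$; see \cite{BS00}.

A vector $\tau\in T$ is orthogonal to $N_{K_l}(x^*)$. So $G'(x^*)\tau$ is
orthogonal to the polar of $Q$, and lies in $Q$. Hence
$d(x^*+\tau,K_l)=O(\|\tau\|^2)$, and linear regularity gives (A3).

Let $x\notin K_l$ be near $x^*$, and let $w=P_{K_l}(x)$. A unit normal to
$K_l$ at $w$ has the form $G'(w)^*y$, with $\|y\|=O(1)$ and $\ip y{G(w)}=0$.
Therefore
\[
\ip{G'(w)^*y}{w-x^*}=\ip y{G(w)-G(x^*)}+O(\|w-x^*\|^2)=O(\|x-x^*\|^2),
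\]
which gives (A4).
\end{proof}

The last estimate is the second order supporting hyperplane property used in
\cite{Pan15b}. Semialgebraic sets can fail to have it, which is why (A4) has
a second term. The next result is in the spirit of the genericity theorem of
\cite{BDL11}.

\begin{thm}\label{thm:generic}
(Semialgebraic sets) Let $K_1,\dots,K_r\subset\mathbb R^n$ be closed, convex,
semialgebraic and boundedly linearly regular. Then Assumption \ref{ass} holds
for almost every $x_0\notin K$. For these $x_0$, Algorithm \ref{alg:three}
satisfies $\|x_k-x^*\|=O(e^{-c\sqrt k})$ for some $c>0$.
\end{thm}

\begin{proof}
We use the following standard facts \cite{DM96}. Sets defined from
semialgebraic sets by first order formulas are semialgebraic. A semialgebraic
set is a finite union of semialgebraic embedded $C^2$ manifolds, and its
boundary has measure zero. A semialgebraic function that is $o(t)$ as
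$t\downarrow0$ is $O(t^{1+a})$ for some $a>0$.

For $z\in K$ and $t>0$, let $\psi(z,t)$ be the supremum of $\ip v{w-z}$ over
all $l$, all $w\in K_l$ with $\|w-z\|\le t$, and all $v\in N_{K_l}(w)$ with
$\|v\|\le1$. If $w_i\to z$ and $v_i\to v$ with $v_i\in N_{K_l}(w_i)$, then
$v\in N_{K_l}(z)$, so $\ip{v_i}{w_i-z}\le\ip{v_i-v}{w_i-z}$. By compactness,
$\psi(z,t)=o(t)$. Therefore the semialgebraic sets
\[
S_m=\{z\in K:\psi(z,t)\le t^{1+1/m}\mbox{ for all }0<t\le1/m\},
\quad m=1,2,\dots,
\]
cover $K$. Write each $S_m$ as a finite union of semialgebraic $C^2$ manifolds
$M$. The countably many sets $P_K^{-1}(M)$ cover $\mathbb R^n$ and have null
boundaries. So almost every $x_0$ is interior to $P_K^{-1}(M)$ for some such
$M\subset S_m$. Fix such an $x_0\notin K$, and let $N_0$ be the normal space
of $M$ at $x^*$.

Since $M\subset K$, we have $N_K(x^*)\subset N_0$. For small $w\in N_0$, the
point $z=P_K(x_0+w)$ lies in $M$ near $x^*$. As $P_K$ is firmly nonexpansive
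and $M$ is $C^2$,
\[
\|z-x^*\|^2\le\ip w{z-x^*}\le C\|w\|\,\|z-x^*\|^2 .
\]
So $z=x^*$ for all small $w\in N_0$. This proves $N=N_0$ and (A2). Thus $T$ is
the tangent space of $M$ at $x^*$, and (A3) follows.

For (A4), let $x\notin K$ be near $x^*$, and let $z$ be a nearest point of $M$
to $x$. Then $\|z-x^*\|\le2\|x-x^*\|$, and
\[
t:=\|x-z\|\le\|P_N(x-x^*)\|+C\|x-x^*\|^2 .
\]
The projection of $x$ onto any $K_l$ is within $t$ of $z$, so
$d(z,\partial H(x))\le\psi(z,t)\le t^{1+1/m}$. Let
$\omega=d(x^*,\partial H(x))$. Inequality \eqref{eq:tilt}, which uses only
(A3), gives
\begin{align*}
\omega&\le t^{1+1/m}+|\ip{n(x)}{z-x^*}|\\
&\le t^{1+1/m}+2\sqrt{L\omega}\,\|z-x^*\|+C\|z-x^*\|^2 .
\end{align*}
Hence $\omega=O(t^{1+1/m}+\|x-x^*\|^2)$, which gives (A4) with $\alpha=1/m$.
\end{proof}

\section{Optimality of the rate}

We now show that neither more memory nor a different choice of evaluation
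points improves the exponent in Theorem \ref{thm:main}. Let $K=\{F\le0\}$ and
$x_0=0$. A \emph{deterministic first order algorithm} produces points
$x_1,x_2,\dots$, where $x_k$ is an arbitrary function of the values $F(x_i)$
and subgradients $F'(x_i)$ for $i<k$. Algorithm \ref{alg:three} with the
subgradient rule is an example, as is the method that keeps every halfspace.

\begin{thm}\label{thm:lower}
(Lower bound) Let $X$ be infinite dimensional. There is an absolute constant
$L$ with the following property. For every deterministic first order algorithm
and every $k\ge1$, there are a convex Lipschitz function $F$ and a selection
$F'$ of its subgradients such that the subgradient rule satisfies Assumption
\ref{ass} with this $L$ and with $R^2=16/15$, $\kappa=10$, $\rho=1/2$,
$\alpha=1/3$, while
\[
\|x_k-x^*\|\ge4^{-1-\sqrt k}.
\]
\end{thm}

The solution will have geometrically decaying coordinates, revealed one at a
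time as in the classical constructions of \cite{NY83}. Here the $g$th
coordinate, of size $4^{-g}$, is revealed together with a disturbance of size
$2^{-g}$ in a sharp direction. The next coordinate stays hidden until the
algorithm cancels the disturbance, and this takes more than $2g$ evaluations.

\begin{proof}
\emph{Step 1: A family of functions.} Let
$Y=\mathbb R\times\ell^2\times\ell^2$, with points $(t,u,v)$. Let
$\{e_g\}_{g\ge1}$ be an orthonormal basis of the second factor, and
$\{\zeta_g\}_{g\ge1}\cup\{\xi_i\}_{i\ge0}$ one of the third. Given vectors
$w_0,\dots,w_{k-1}$ of norm at most $2$, to be chosen in Step 3, let
\[
\varphi(v)=\max\{\|v\|,\ip{w_0}v,\dots,\ip{w_{k-1}}v\},
\]
so that $\|v\|\le\varphi(v)\le2\|v\|$. Put
\[
u^*=\sum_{g\ge1}4^{-g}e_g,\qquad
b_g=-4^{-g}e_g-\sum_{h\le g}4^{-h}e_h,\qquad b_\infty=-u^* .
\]
For each \emph{level} $g\in\{1,2,\dots,\infty\}$, define
\[
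f_g(u,v)=\ip{b_g}u+2^{-g}\ip{\zeta_g}v+(1+5\cdot2^{-g})\varphi(v),
\]
where terms containing $2^{-\infty}$ are zero. Let
\[
F(t,u,v)=\tfrac{16}{15}-t+\max_{1\le g\le\infty}f_g(u,v).
\]
The maximum is attained because $f_g\to f_\infty$ pointwise. We use the
subgradients
\begin{equation}\label{eq:subgrad}
F'(t,u,v)=\big(-1,\ b_g,\ 2^{-g}\zeta_g+(1+5\cdot2^{-g})w\big),
\end{equation}
where $g$ is the least maximizing level and $w$ is a subgradient of $\varphi$
at $v$. Their norms lie between $1$ and $10$.

\emph{Step 2: Assumption \ref{ass} holds for any choice of the $w_i$.} Raising
$t$ by $F(x)$ brings a point $x\notin K$ into $K$. So
$d(x,K)\le F(x)\le10\nu(x)$, which is (A1).

Let $x^*=(1,u^*,0)$, so that $\|x^*\|^2=16/15$. For finite $g$ we compute
\[
s_g:=-\ip{b_g+u^*}{u^*}=\tfrac{14}{15}\,16^{-g},\qquad
\|b_g+u^*\|^2=\tfrac87s_g .
\]
At a point $x=(t,u^*+d,v)$, these give
\begin{equation}\label{eq:levels}
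\begin{split}
f_g-f_\infty&\le-s_g+\|b_g+u^*\|\,\|d\|+11\cdot2^{-g}\|v\|\\
&\le-\tfrac12s_g+\|d\|^2+11\cdot2^{-g}\|v\| .
\end{split}
\end{equation}
Also $\frac{16}{15}-t+f_\infty=\ip{x^*}{x^*-x}+\varphi(v)$. Therefore
\begin{equation}\label{eq:sandwich}
\|v\|\le F(x)-\ip{x^*}{x^*-x}\le\|d\|^2+8\|v\| .
\end{equation}
In particular $F(x^*)=0$. The left inequality shows that
$-x^*+(0,0,w)\in N_K(x^*)$ whenever $\|w\|\le1$, so $x^*=P_K(0)$. Let $N_0$ be
the span of $x^*$ and the third factor of $Y$. The right inequality shows that
$d(x^*+\tau,K)\le\|\tau\|^2$ for $\tau\in N_0^\perp$, which implies
$N_K(x^*)\subset N_0$. Hence $N=N_0$, (A2) holds with $\rho=1/2$, and (A3)
holds for any $L\ge1$.

For (A4), let $g$ be the level in \eqref{eq:subgrad} at $x\notin K$. Since
$\varphi$ is positively homogeneous, $F(x)+\ip{F'(x)}{x^*-x}=-s_g$, where
$s_\infty=0$. So $d(x^*,\partial H(x))\le s_g$. If $g$ is finite, then
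$f_g\ge f_\infty$ and \eqref{eq:levels} give
$s_g\le2\|d\|^2+22\cdot2^{-g}\|v\|$. As $2^{-g}=(15s_g/14)^{1/4}$, we conclude
that
\[
s_g\le L\big(\|d\|^2+\|v\|^{4/3}\big)
\]
for an absolute $L\ge1$. This gives (A4), because $\|v\|\le\|P_N(x-x^*)\|$.
Note that (A1) and (A4) have been verified for all $x\notin K$.

\emph{Step 3: Choosing the $w_i$.} We define subspaces
$E_0\subset\dots\subset E_k$ of $Y$, and suppose for now that the algorithm
works in $Y$ and that its $i$th point $(t_i,u_i,v_i)$ lies in $E_i$. Let
$\beta_g=(0,b_g,2^{-g}\zeta_g)$. Let $G_i$ be the highest level returned
before the $i$th point, with $G_0=0$, and let
\[
E_i=\operatorname{span}\big\{(1,0,0),\ \beta_1,\dots,\beta_{G_i},\
(0,0,w_0),\dots,(0,0,w_{i-1})\big\}.
\]
On receiving the $i$th point, where $i<k$, we set
\[
w_i=\xi_i+v_i/\|v_i\|,\quad\mbox{or }w_i=\xi_i\mbox{ if }v_i=0 .
\]
By induction, $v_i$ is a combination of the $\xi_j$ with $j<i$ and the
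$\zeta_g$ with $g\le G_i$. So $\ip{w_i}{v_i}=\|v_i\|$, and
$\ip{w_j}{v_i}\le\|v_i\|$ for all $j>i$. Hence
$\varphi(v_i)=\max_{j\le i}\ip{w_j}{v_i}$, whatever the later choices are. We
answer with the value of $F$ and the subgradient \eqref{eq:subgrad}, taking
for $w$ a maximizing $w_j$ with $j\le i$. This subgradient lies in $E_{i+1}$.

\emph{Step 4: The levels rise slowly.} For $g<h\le\infty$, we have
$2^{-h}\le2^{-g}/2$, and so
\[
f_h(u,v)-f_g(u,v)\le\ip{b_h-b_g}u-2^{-g}\|v\| .
\]
Let $G=G_i$. The vector $u_i$ is a combination of $e_1,\dots,e_G$. Taking
$g=G+1$ shows that the level returned at the $i$th point is at most $G+1$. If
$G\ge1$, taking $g=G$ shows that it equals $G+1$ only if
\begin{equation}\label{eq:need}
\ip{u_i}{e_G}>2^G\|v_i\| .
\end{equation}

Suppose that level $G\ge1$ was first returned at the $j$th point, where $j<i$.
Write
\[
(t_i,u_i,v_i)=c\,\beta_G+\sum_{j<m<i}c_m(0,0,w_m)+z,
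\]
where $z$ is a combination of the remaining generators of $E_i$. Then $z$ has
no component along $e_G$, $\zeta_G$, or $\xi_m$ for $m>j$. Let
$S_m=\|v_i\|+\sum_{m\le l<i}|c_l|$. For $j<m<i$, the component of $v_i$ along
$\xi_m$ gives $|c_m|\le S_{m+1}$, and so $S_m\le2S_{m+1}$. The component along
$\zeta_G$ then gives
\[
2^{-G}|c|\le S_{j+1}\le2^{i-j-1}\|v_i\| .
\]
Hence $|\ip{u_i}{e_G}|=2\cdot4^{-G}|c|\le2^{i-j-G}\|v_i\|$, and
\eqref{eq:need} requires $i-j\ge2G+1$.

Level $1$ is returned at the $0$th point. It follows that level $G$ is not
returned before the point with index $G^2-1$, and so $G_k\le\sqrt k$. The
coordinate along $e_{G_k+1}$ shows that every point of $E_k$ is at distance at
least $4^{-1-\sqrt k}$ from $x^*$.

\emph{Step 5: Arbitrary algorithms.} We finish with the resisting oracle
argument of \cite{NY83}. We build a linear isometry $\Phi:Y\to X$ in stages,
starting with any isometry on $E_0$. When the algorithm produces $x_i\in X$,
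let $y_i\in E_i$ be such that $\Phi y_i$ is the projection of $x_i$ onto
$\Phi E_i$. If $i<k$, apply Step 3 to $y_i$. Extend $\Phi$ to $E_{i+1}$ so
that the image of $E_{i+1}\cap E_i^\perp$ is orthogonal to $x_0,\dots,x_i$,
and return $F(y_i)$ and $\Phi F'(y_i)$. If $i=k$, extend $\Phi$ to $Y$ so that
the image of $E_k^\perp$ is orthogonal to $x_0,\dots,x_k$. These extensions
exist because $X$ is infinite dimensional.

Then $\Phi^*x_i=y_i$ for all $i\le k$, so the answers are those of the
function $F\circ\Phi^*$. Its sublevel set is the cylinder
$\Phi K+(\Phi Y)^\perp$, the solution is $\Phi x^*$, and Assumption \ref{ass}
holds with the constants of Step 2. Finally,
$\|x_k-\Phi x^*\|\ge\|y_k-x^*\|\ge4^{-1-\sqrt k}$.
\end{proof}

\begin{rem}
(Scope of Theorem \ref{thm:lower}) The theorem concerns bounds that are
uniform in the dimension, as that of Theorem \ref{thm:main} is. It does not
exclude faster asymptotic rates in a fixed dimension, or on the subclass
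$\alpha=1$. Nor does it cover methods, such as Dykstra's, that use exact
projections of arbitrary points.
\end{rem}

\section{Two halfspaces are not enough}

If only one halfspace is stored and $x_k$ is to remain the projection of $x_0$
onto it, then that halfspace is $W(x_k)$. This gives Haugazeau's iteration
\begin{equation}\label{eq:Haug}
x_{k+1}=P_{W(x_k)\cap H(x_k)}(x_0).
\end{equation}
Slow examples are given in \cite{Pan15a}. We adapt the zigzagging argument for
conditional gradient methods \cite{CC68} to show that slow convergence is the
general situation.

\begin{prop}\label{prop:two}
(Sublinear convergence of \eqref{eq:Haug}) Let $X=\mathbb R^n$, use the
farthest set rule, and assume (A1). Suppose that $x^*\notin\partial H(x_0)$
and that $K$ is not contained in the hyperplane $\partial W(x^*)$. Then the
iterates \eqref{eq:Haug} satisfy $\limsup_kk\delta_k>0$ and
$\limsup_kk\|x_k-x^*\|>0$.
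\end{prop}

\begin{proof}
Take $x_0=0$, and let $\sigma_k=\ip{x_k}{x^*-x_k}$. By hypothesis,
$\sigma_1>0$. For $k\ge1$, write $x_{k+1}=t_kx_k+s_kn(x_k)$ with KKT
multipliers. We have $t_k>0$, since
$d(0,H(x_k))\le\max_ld(0,K_l)=\|x_1\|<\|x_{k+1}\|$. By \eqref{eq:agg},
$\sigma_{k+1}\ge t_k\sigma_k>0$. So the iteration does not stop, and
$x_k\to x^*$ by Proposition \ref{prop:basic}.

Any limit point $n$ of $n(x_k)$ satisfies $-n\in N_{K_l}(x^*)$ for some $l$.
If $n=x^*/R$, then $d(0,K_l)=R$, which forces $x_1=x^*$. If $n=-x^*/R$, then
$K\subset\partial W(x^*)$. Both are excluded. So $x_k$ and $n(x_k)$ are
uniformly linearly independent for large $k$, and
$|t_k-1|=O(\|x_{k+1}-x_k\|)$. Hence
\[
\log(1/\sigma_k)\le C+C\sum_{j<k}\|x_{j+1}-x_j\| .
\]
By \eqref{eq:basic} and the Cauchy--Schwarz inequality, the terms with
$2^i\le j<2^{i+1}$ sum to at most $(2^i\delta_{2^i})^{1/2}$. If
$k\delta_k\to0$, then $\log(1/\sigma_k)=o(\log k)$. But
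$\sigma_k\le\delta_k=O(1/k)$ by \eqref{eq:split}, a contradiction. The last
claim follows from $\delta_k\le2R\|x_k-x^*\|$.
\end{proof}

The two discs of \cite[Section 4]{Pan13} satisfy both these hypotheses and
Assumption \ref{ass}.

\section{One halfspace for each smooth set}

When there are few sets and they are smooth, one can aggregate by set instead
of by age.

\begin{algorithm}\label{alg:perset}
(Aggregation by set) This algorithm solves the BAP \eqref{eq:BAP}.

\noindent\texttt{01} Set $V_l=X$ for $l=1,\dots,r$, and $k=0$.

\noindent\texttt{02} While $x_k\notin K$

\noindent\texttt{03} \quad For each $l$, let
$H_l=\{z:\ip{x_k-P_{K_l}(x_k)}{z-P_{K_l}(x_k)}\le0\}$.

\noindent\texttt{04} \quad Let $x_{k+1}$ be the projection of $x_0$ onto
$\bigcap_l(V_l\cap H_l)$.

\noindent\texttt{05} \quad Replace each $V_l$ by the aggregate of $V_l$ and
$H_l$, and set $k\leftarrow k+1$.

\noindent\texttt{06} end While.
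\end{algorithm}

Smoothness plays the role here that strong convexity of the feasible set plays
for conditional gradient methods \cite{LP66}. We need neither strict
complementarity nor linear independence of the normals.

\begin{thm}\label{thm:perset}
(Linear convergence) Suppose that each $K_l$ is a union of closed balls of
radius $\gamma>0$, and that $K$ has an interior point. Then there is a $c>0$
such that Algorithm \ref{alg:perset} satisfies
$\delta_{k+1}\le(1-c)\delta_k$ for all $k$.
\end{thm}

\begin{proof}
Take $x_0=0$. Constants may depend on the problem but not on $k$. Write
$x,x',\delta,\delta'$ for $x_k,x_{k+1},\delta_k,\delta_{k+1}$. We have
$x=\sum_la_l$, where $K_l\subset V_l=\{z:\ip{a_l}{z-x}\ge0\}$. Put
$\lambda_l=\|a_l\|$ and $\nu_l=d(x,K_l)$. If $K$ contains the ball with center
$z$ and radius $\eta>0$, then $\eta\sum_l\lambda_l\le\ip x{z-x}$. So the
$\lambda_l$ are bounded.

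We first bound the progress from below. By \eqref{eq:basic},
$\delta-\delta'\ge\nu_l^2$. Suppose that $\lambda_l\nu_l>0$. Let $n$ be the
inward unit normal of $H_l$, and let $\hat a=a_l/\lambda_l$. The ball with
center $x+(\nu_l+\gamma)n$ and radius $\gamma$ lies in $K_l\subset V_l$. Hence
$\ip{\hat a}n\ge\gamma/(\nu_l+\gamma)$, and $\|n-\hat a\|^2\le2\nu_l/\gamma$.
Let $s=\min\{\lambda_l,\gamma/2\}$. The constraints in line 4 imply
$\ip{x+s(n-\hat a)}{x'-x}\ge s\nu_l$, so
\[
\delta-\delta'=2\ip x{x'-x}+\|x'-x\|^2\ge2s\nu_l-s^2\|n-\hat a\|^2\ge s\nu_l .
\]
Thus for every $l$,
\begin{equation}\label{eq:gain}
\nu_l^2+\lambda_l\nu_l\lesssim\delta-\delta' .
\end{equation}

We next bound $\delta$ from above. The numbers $\ip{a_l}{x^*-x}$ are
nonnegative, and sum to at most $\delta/2$ by \eqref{eq:split}. Let $I$ be the
set of $l$ with $x^*\in\partial K_l$. For $l\notin I$, a ball about $x^*$ lies
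in $K_l$, so $\lambda_l\lesssim\delta$. For $l\in I$, let $n_l$ be the inward
unit normal of $K_l$ at $x^*$. The ball with center $x^*+\gamma n_l$ and
radius $\gamma$ lies in $V_l$, so
\[
\|a_l-\lambda_ln_l\|^2=2\lambda_l\big(\lambda_l-\ip{a_l}{n_l}\big)
\le2\lambda_l\ip{a_l}{x^*-x}/\gamma\lesssim\delta .
\]
Hence $\|\sum_{l\in I}\lambda_ln_l-x^*\|\lesssim\sqrt\delta$. Since $K$ has an
interior point, the sum rule for normal cones shows that the system
$\sum_{l\in I}\mu_ln_l=x^*$, $\mu\ge0$ is solvable. By Hoffman's error bound
\cite{Hof52}, it has a solution with $|\mu_l-\lambda_l|\lesssim\sqrt\delta$.
Using \eqref{eq:gain},
\[
\frac\delta2\le\ip{x^*}{x^*-x}=\sum_{l\in I}\mu_l\ip{n_l}{x^*-x}
\le\sum_{l\in I}\mu_l\nu_l
\lesssim(\delta-\delta')+\sqrt{\delta(\delta-\delta')} .
\]
It follows that $\delta\lesssim\delta-\delta'$.
\end{proof}

\section{Conclusion}

For the BAP, keeping recent halfspaces apart from old ones costs one more
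constraint in each QP, and improves the error from a power of $1/k$ to
$e^{-c\sqrt k}$. Under Assumption \ref{ass}, no amount of additional storage
improves this exponent uniformly in the dimension. We have not determined how
Algorithm \ref{alg:three} behaves when strict complementarity fails, beyond
the bound $\delta_k=O(1/k)$, and we have not tested it numerically.

\end{document}
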